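# Exact Asymptotic Errors of the Kernel Conditional Hazard Estimator for a Diffusion Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract:** A lifetime is observed together with the path of a uniformly elliptic diffusion in $\mathbb R^d$ with smooth coefficients, and its conditional hazard is estimated by the kernel method in the $L^2$ norm. We expand the bias at almost every path, for conditional laws having a second order expansion of Lévy's type there (for example, smooth functions of integral functionals). There is no term of order $h$. The term of order $h^2$ is explicit: it consists of a Lévy Laplacian, with a negative sign, and a transport term along the gradient of the volatility. For the estimator truncated at a fixed level, with a kernel that is positive at the edge of its support, we deduce the quadratic error and asymptotic normality. If the bias constant is not zero and the time bandwidth is $o((\log n)^{-1/2})$, the best quadratic error over vanishing bandwidths is an explicit constant times $(\log n)^{-2}$. A nearest neighbour bandwidth attains it, and a combination of two bandwidths has an error of smaller order.

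**Keywords:** Conditional hazard function, diffusion process, exact bias, functional data, Lévy Laplacian, optimal bandwidth, small balls with rough centres.

## 1 Introduction

In reliability and in medicine, the risk of failure is often explained by a recorded curve. Kernel estimation of a hazard rate given such a covariate was initiated by Ferraty *et al.* [12]. Upper bounds on the error are not enough to choose the bandwidth or to correct the bias. For these purposes one needs the leading terms with their constants.

Ferraty *et al.* [11] gave such an expansion for regression, and Belkhir *et al.* [3] stated one for the conditional hazard. In both, the bias is a constant times the bandwidth $h$, and the constant is defined through a hypothesis on the law of the covariate $X$ near the curve $x$ of interest. Birke and Greger [5] add a term in $h^2$, whose existence is again assumed. Diffusions are the infinite-dimensional example proposed in [3], and they also appear in [11], but the bias constants are not computed for them. Hypotheses of this kind need checking: Azaïs and Fort [2] showed that a related one forces finite dimension.

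The probabilistic literature gives partial information. Mayer-Wolf and Zeitouni [18] treat $L^2$ balls around smooth centres, and such centres have probability zero. Dereich [8] and Dereich and Lifshits [10] evaluate the mass of balls around typical centres for Gaussian laws, and Dereich [9] studies the related coding problem for diffusions. Aurzada *et al.* [1] show that Brownian motion conditioned on a restricted $L^2$ norm becomes an Ornstein–Uhlenbeck process. Mas [17] and Chowdhury and Chaudhuri [7] use small ball masses to obtain rates of convergence. The bias, however, depends on where the mass lies inside the ball, to a precision much finer than the radius.

Our objective is to determine this bias when $X$ is an elliptic diffusion with diffusion matrix $\sigma^2$, where $\sigma$ is symmetric and positive. For the functional $r(x)=\int_0^1 g(x_t)\,dt$, with $g$ smooth and having bounded second and third derivatives, Theorem 3.1 says that for almost every path $x$,

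$$
\mathbb E\big[r(X)-r(x)\,\big|\,\|X-x\|\le h\big]=-\frac{\int_0^1\big[\operatorname{tr}(\sigma\nabla^2g)+2\nabla g\cdot\nabla\operatorname{tr}\sigma\big](x_t)\,dt}{6\int_0^1\operatorname{tr}\sigma(x_t)\,dt}\;h^2+o(h^2). \tag{1}
$$

The second derivative enters with the sign opposite to the one found in finite dimension, or at a smooth centre. To our knowledge this is the first exact bias formula at typical paths of a diffusion with state-dependent volatility. No reduction to a Gaussian process by a change of variable is assumed. Theorem 3.2 and Corollary 3.1 draw the consequences for the hazard estimator.

The proof has two stages. We first describe the conditioned process to precision $o(h)$, using Föllmer's representation of entropy [13] and the completion of squares of linear-quadratic control. We then gain a further factor $h$ in the mean through Bismut's integration by parts [6], along a tangent process stabilized by feedback. Controls of this kind were used for another purpose by Hairer and Mattingly [15].

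## 2 General notations and conditions

Let $\mathscr F=L^2([0,1];\mathbb R^d)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Continuous functions on $[0,1]$ are extended to $\mathbb R$ by their end values. The covariate solves

$$
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0,
$$

where $W$ is a $d$-dimensional Brownian motion. We fix a continuous curve $x$ starting from $x_0$ and put

$$
\phi_x(h)=\mathbb P(\|X-x\|\le h),\qquad \sigma_t=\sigma(t,x_t),\qquad T=\int_0^1\operatorname{tr}\sigma_t\,dt .
$$

The symbol $\nabla$ refers to the space variable, and $\partial_u$ is the derivative in the direction $u\in\mathbb R^d$.

The response $Y$ has conditional density $f(x,y)$, survival function $S(x,y)$ and hazard $\lambda=f/S$. Primes on $f$ denote derivatives in $y$. From independent copies $(X_i,Y_i)$, $i\le n$, we form

$$
\widehat\lambda(x,y)=\min\left\{\Lambda,\ \frac{h_H^{-1}\sum_iK_iH_i'}{\sum_iK_i(1-H_i)}\right\}, \tag{2}
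$$

where $K_i=K(\|X_i-x\|/h_K)$, $H_i=H((y-Y_i)/h_H)$, $H_i'=H'((y-Y_i)/h_H)$ and $0/0=0$. This is the estimator of [3, 12], truncated at an arbitrary constant $\Lambda>\lambda(x,y)$ to ensure that its moments exist.

A Borel functional $r$ belongs to the class $\mathscr C(x)$ if there are continuous functions $p:[0,1]\to\mathbb R^d$ and $P:[0,1]\to\mathbb R^{d\times d}$, a compact operator $L$ on $\mathscr F$ and a constant $C$ such that, as $\|z\|\to0$ and $\tau\to0$,

$$
\Big|r(x+z)-r(x)-\langle p,z\rangle-\tfrac12\langle z,Pz\rangle\Big|\le\|Lz\|\,\|z\|+C\int_0^1|z_t|^2(|z_t|\wedge1)\,dt+o(\|z\|^2), \tag{3}
$$

$$
\int_0^1\big|p_{t+\tau}-p_t-P_t(x_{t+\tau}-x_t)\big|^2dt=o(|\tau|). \tag{4}
$$

Condition (3) says that the second variation is a multiplication operator plus a compact one, as in Lévy [16]. Condition (4) is a weak form of Gubinelli's notion of a controlled path [14]. For $r\in\mathscr C(x)$ we set

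$$
I_1(r)=\int_0^1\operatorname{tr}(\sigma_tP_t)\,dt,\qquad I_2(r)=\int_0^1p_t\cdot\nabla\operatorname{tr}\sigma(t,x_t)\,dt .
$$

When $\sigma$ is the identity, $I_1$ is the Lévy Laplacian.

## 3 Asymptotic properties

For a large parameter $a$, write $\Delta_sx(t)=x_{t+s/a}-x_t$, and let $\gamma(s,s')=(|s|+|s'|-|s-s'|)/2$. We use the following assumptions.

**(H1)** The drift $b$ is continuous and has a bounded continuous space derivative. The matrix $\sigma$ is symmetric, of class $C^2$, bounded together with its first two derivatives, and $\sigma\ge cI$ for some $c>0$.

**(H2)** There is $\rho\ge0$ such that, for all real $s,s'$ and every continuous matrix function $\Psi$,

$$
\lim_{a\to\infty}a\,\langle\Delta_sx,\Psi\Delta_{s'}x\rangle=\rho\,\gamma(s,s')\int_0^1\operatorname{tr}(\Psi_t\sigma_t^2)\,dt .
$$

**(H3)** The kernel $K$ is continuous and nonincreasing on $[0,1]$, positive on $[0,1)$, and zero on $(1,\infty)$.

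**(H4)** $K(1)>0$, and $H$ is a distribution function with a bounded symmetric density $H'$ supported in $[-1,1]$.

**(H5)** The functionals $f(\cdot,y)$ and $S(\cdot,y)$ belong to $\mathscr C(x)$. Near $(x,y)$, $f$ is of class $C^2$ in its second variable. The functions $f,f',f''$ are jointly continuous at $(x,y)$, and $f(x,y)>0$.

### 3.1 Remarks on the assumptions

**Remark 3.1.** Assumption (H2) is a version, with two lags, of quadratic variation in the sense of Russo and Vallois [20]. It implies

$$
\int_{\mathbb R}|x_{t+\tau}-x_t|^2dt\le C|\tau|\qquad(\tau\in\mathbb R). \tag{5}
$$

It holds with $\rho=0$ if $x$ is Hölder continuous of order greater than $1/2$. The case of statistical interest is the following.

**Proposition 3.1.** Under (H1), almost every path of $X$ satisfies (H2) with $\rho=1$.

**Proof.** Fix $s,s'$ and let $l=\max(|s|,|s'|)/a$. For $t\in[l,1-l]$, the increment $\Delta_sX(t)$ differs from $\sigma(t-l,X_{t-l})\Delta_sW(t)$ by $O(1/a)$ in $L^4(\mathbb P)$. Hence

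$$
a\,\Delta_sX(t)\otimes\Delta_{s'}X(t)-\gamma(s,s')\sigma^2(t,X_t)=\zeta_t+O(a^{-1/2})\quad\text{in }L^2(\mathbb P).
$$

Here $\zeta_t$ is bounded in $L^2$, is measurable at time $t+l$, and is centred given the past at time $t-l$. The integral of the left side over any $[0,u]$ therefore has second moment $O(1/a)$. By the Borel–Cantelli lemma it tends to zero almost surely along $a=j^2$, for all rational $s,s',u$.

The paths are Hölder continuous of order $2/5$. So, for $j^2\le a<(j+1)^2$, the increments vary by $O(j^{-6/5})=o(a^{-1/2})$, and the convergence holds along all $a$. This gives (5), which allows us to pass to real $s,s'$ and continuous $\Psi$. $\square$

**Remark 3.2.** The class $\mathscr C(x)$ contains every functional

$$
r(x)=\Phi\Big(\int_0^1g(t,x_t)\,dt\Big),
$$

where $g$ is a $C^3$ map into a separable Hilbert space, with bounded second and third space derivatives, and $\Phi$ has a locally Lipschitz gradient. Indeed, let $\tilde g$ be the inner product of $g$ with the gradient of $\Phi$ at $\int g(t,x_t)dt$. Taylor's formula and (5) give (3) and (4) with $p_t=\nabla\tilde g(t,x_t)$ and $P_t=\nabla^2\tilde g(t,x_t)$, because the operator $z\mapsto\int\partial_{z_t}g(t,x_t)dt$ is Hilbert–Schmidt. This covers smooth functional Cox, additive and multiple index models.

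For the same reason, $\mathscr C(x)$ is stable under $C^2$ functions of finitely many of its members, and both $p$ and $P$ obey the first order chain rule. In particular (H5) implies $\lambda(\cdot,y)\in\mathscr C(x)$.

### 3.2 Exact bias

Define

$$
\mathscr Br(x)=\frac{(2-3\rho)\,I_1(r)-2(2-\rho)\,I_2(r)}{2(2+\rho)\,T}.
$$

**Theorem 3.1.** Under (H1)–(H3), for every $r\in\mathscr C(x)$, as $h\to0$,

$$
\frac{\mathbb E\big[K(\|X-x\|/h)\,r(X)\big]}{\mathbb E\big[K(\|X-x\|/h)\big]}=r(x)+\mathscr Br(x)\,h^2+o(h^2).
$$

In particular, for almost every path $x$ the expansion holds for all $r\in\mathscr C(x)$, with

$$
\mathscr Br(x)=-\frac{I_1(r)+2I_2(r)}{6T}.
$$

**Proof.** Put $Z=X-x$, $A=(2+\rho)T/4$ and $a=A/h^2$. Let $\mathbb P^0$ be the law conditioned on $\{\|Z\|\le h\}$. By (3) and Lemmas 3.2 and 3.3 below,

$$
a\,\mathbb E^0[r(X)-r(x)]=a\,\mathbb E^0\langle p,Z\rangle+\frac a2\,\mathbb E^0\langle Z,PZ\rangle+o(1)\longrightarrow\frac{2-3\rho}8I_1(r)-\frac{2-\rho}4I_2(r).
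$$

Dividing by $A$ gives the result for the uniform kernel.

A general kernel can be written $K(t)=\int\mathbf 1_{\{t\le s\}}\pi(ds)$, where the finite measure $\pi$ on $(0,1]$ charges every neighbourhood of $1$. Its bias is the average of the biases of the balls of radii $sh$, with weights proportional to $\phi_x(sh)\pi(ds)$. By Lemma 3.1 these weights concentrate at $s=1$. The last assertion follows from Proposition 3.1. $\square$

**Lemma 3.1.** Under (H1) and (H2),

$$
-h^2\log\phi_x(h)\longrightarrow c_x:=\frac{A^2}2=\frac{(2+\rho)^2T^2}{32}.
$$

**Lemma 3.2.** Under (H1) and (H2), for every continuous matrix function $\Psi$ and every compact operator $L$,

$$
a\,\mathbb E^0\langle Z,\Psi Z\rangle\to\frac{2+\rho}4\int_0^1\operatorname{tr}(\Psi_t\sigma_t)\,dt,
$$

$$
a\,\mathbb E^0\|LZ\|^2\to0,\qquad a\,\mathbb E^0\int_0^1|Z_t|^2(|Z_t|\wedge1)\,dt\to0 .
$$

**Lemma 3.3.** Under (H1) and (H2), for $r\in\mathscr C(x)$,

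$$
a\,\mathbb E^0\langle p,Z\rangle\to-\frac\rho2\,I_1(r)-\frac{2-\rho}4\,I_2(r).
$$

**Preliminaries to the proofs.** We write $\sigma(X)$ and $b(X)$ for $\sigma(t,X_t)$ and $b(t,X_t)$. We fix $\varepsilon\in(0,1)$ and put $\mu=\varepsilon a$. Limits are taken as $a\to\infty$ with $\varepsilon$ fixed. Constants named $C$ or $c$ depend on neither $a$ nor $\varepsilon$.

*Changes of law.* We consider families of laws $\mathbb P^*\ll\mathbb P$ on the Wiener space, indexed by $a$, with finite entropy $\operatorname{Ent}(\mathbb P^*)=\mathbb E^*\log(d\mathbb P^*/d\mathbb P)$. Put $\|\xi\|_*^2=\mathbb E^*\int_0^1|\xi_t|^2dt$. By Föllmer's theorem [13] there is an adapted process $v$ such that $W^*=W-\int_0^\cdot v_t\,dt$ is a $\mathbb P^*$-Brownian motion and

$$
\operatorname{Ent}(\mathbb P^*)=\tfrac12\|v\|_*^2 .
$$

A family of processes $\xi$ will be called:

- *small* if $a\|\xi\|_*^2$ is bounded;
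- *negligible* if $a\|\xi\|_*^2\to0$;
- *regular* if it is small and $\xi\mathbf 1_{\{|\xi|>u\}}$ is negligible for each $u>0$.

We write $\xi\approx\tilde\xi$ when the difference is negligible. Negligible processes are regular, and so are sums of regular processes. Two rules will be used repeatedly.

**(R1)** If $\xi$ is regular and $\zeta$ is uniformly bounded and small, then $|\xi||\zeta|$ is negligible.

To see this, split according to whether $|\xi|\le u$, and let $u\to0$.

**(R2)** Let $dR=a(-M_tR+\alpha)\,dt+\beta\,dW^*$, with $M_t$ symmetric and uniformly positive definite. If $R_0\to0$, $\alpha$ is negligible and $\|\beta\|_*\to0$, then $R$ is negligible.

Indeed, Itô's formula for $|R|^2$ bounds $a\|R\|_*^2$ by a multiple of $|R_0|^2+a\|\alpha\|_*^2+\|\beta\|_*^2$.

*A slow filter.* Let

$$
\Pi\xi_t=\mu\int_0^te^{-\mu(t-s)}\xi_s\,ds,\qquad\text{so that}\qquad(\Pi\xi)'=\mu(\xi-\Pi\xi).
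$$

The operator $\Pi$ is a contraction of $L^2$ and of $L^\infty$, hence it preserves the three properties above. For a continuous function $k$,

$$
k_t-\Pi k_t=k_0e^{-\mu t}-\int_0^\infty\varepsilon e^{-\varepsilon s}\Delta_{-s}k(t)\,ds. \tag{6}
$$

Thus $\|k-\Pi k\|^2\le C/\mu$ whenever $k$ satisfies (5). The function $\ell=(I-\Pi)(x-x_0)$ satisfies $\|\ell\|^2\le C/\mu$ and tends to zero uniformly.

*Fast filters.* Let $\Sigma_t$ be $\sigma_t$ mollified at scale $a^{-1/2}$. Then $\Sigma\ge cI$, $\sup_t|\Sigma_t-\sigma_t|\to0$ and $|\Sigma'|\le C\sqrt a$. Define

$$
e^\pm_t=\int_0^\infty\Sigma_te^{-s\Sigma_t}\Delta_{\pm s}x(t)\,ds,\qquad w^\pm=x+e^\pm,\qquad m=\frac{e^++e^-}2,\qquad\bar x=x+m .
$$

By (5) and the continuity of $x$, the functions $e^\pm$ and $m$ are small and tend to zero uniformly.

The matrix kernel has integral $I$, so $w^\pm$ is of class $C^1$ and

$$
(w^\pm)'=\pm a\Sigma e^\pm+\int_0^\infty\partial_t\big(\Sigma_te^{-s\Sigma_t}\big)\Delta_{\pm s}x\,ds .
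$$

Consequently $(w^\pm)'/a$ tends to zero uniformly. With $\nu=\frac12\Sigma^{-1}(w^+-w^-)$ we obtain

$$
(w^\pm)'/a\approx\pm\Sigma e^\pm,\qquad\bar x'/a\approx\Sigma(w^+-\bar x),\qquad\nu'/a\approx m. \tag{7}
$$

The function $\nu$ is small and tends to zero uniformly, and $\Pi\nu'=\mu(\nu-\Pi\nu-\nu_0e^{-\mu t})$. The last relation in (7) therefore gives

$$
\sqrt a\,m\to0\ \text{ weakly in }\mathscr F,\qquad a\|\Pi m\|^2\le C\varepsilon^2+o(1). \tag{8}
$$

Finally, for positive numbers $u,u'$,

$$
\int_0^\infty\!\!\int_0^\infty ue^{-us}\,u'e^{-u's'}\min(s,s')\,ds\,ds'=\frac1{u+u'}.
$$

Apply (H2) under the integrals defining $e^\pm$ and $\ell$, with domination supplied by (5), and use this identity in an eigenbasis of $\sigma_t$. We get $a\|e^+\|^2\to\rho T/2$ and, for continuous $\Psi$,

$$
a\langle m,\Psi m\rangle\to\frac\rho4\int_0^1\operatorname{tr}(\Psi_t\sigma_t)\,dt,\qquad a\langle m,\Psi\ell\rangle\to-\frac\rho2\int_0^1\operatorname{tr}\big(\Psi_t\sigma_t^2(\sigma_t+\varepsilon I)^{-1}\big)dt. \tag{9}
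$$

**Proof of Lemma 3.1.** Define the cost of a law by

$$
\mathcal J(\mathbb P^*)=\tfrac12\|v\|_*^2+\tfrac12a^2\|Z\|_*^2 .
$$

By the Gibbs variational principle, the minimum of $\mathcal J$ is attained and equals $-\log\mathbb E\exp(-a^2\|Z\|^2/2)$.

*Step 1: an identity for the cost.* Suppose that $\mathcal J=O(a)$. Then $v/a$ and $U=X-w^+=Z-e^+$ are small. Put

$$
\omega_a=\|e^+\|_\infty+\|(w^+)'\|_\infty/a+a^{-1/2},\qquad\delta=\sqrt{\omega_a}.
$$

Both tend to zero. Take a smooth function $\chi$ with $\chi(u)=u$ on $[0,1]$, $0\le\chi'\le1$, and $\chi'=0$ on $[2,\infty)$. Set

$$
\Phi_t(u)=\frac{a\delta^2}2\,\chi\Big(\frac{u\cdot\Sigma_t^{-1}u}{\delta^2}\Big),\qquad\theta_t=\chi'\Big(\frac{U_t\cdot\Sigma_t^{-1}U_t}{\delta^2}\Big).
$$

We apply Itô's formula to $\Phi_t(U_t)$, using $\nabla\Phi_t(U_t)=a\theta\Sigma^{-1}U$ and

$$
dU=\big(\sigma(X)v+b(X)-(w^+)'\big)dt+\sigma(X)\,dW^* .
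$$

The end values are $O(a\delta^2)=o(a)$. The time derivative of $\Phi$ contributes at most $Ca^{3/2}\|U\|_*^2=o(a)$. Where $\theta\ne0$ we have $|Z|\le C\delta$, so there $b(X)$ is bounded and $\sigma(X)-\Sigma\to0$ uniformly. The Hessian of $\Phi_t$ is bounded by $Ca$ and equals $a\Sigma^{-1}$ when $|U|\le c\delta$. The set $\{|U|>c\delta\}$ has $dt\otimes\mathbb P^*$-measure $O(1/(a\delta^2))=o(1)$. Together with (7), these facts give

$$
\mathbb E^*\int_0^1\big(a\theta\,U\cdot v-a^2\theta\,U\cdot e^+\big)dt+\frac{aT}2=o(a).
$$

Add this to $\mathcal J$, expand $Z=U+e^+$, and use $a^2\|e^+\|^2/2=a\rho T/4+o(a)$. We find

$$
\mathcal J(\mathbb P^*)=aA+\tfrac12\|v+a\theta U\|_*^2+a^2\,\mathbb E^*\!\int_0^1(1-\theta)\Big[\frac{1+\theta}2|U|^2+U\cdot e^+\Big]dt+o(a). \tag{10}
$$

Where $\theta<1$ we have $|U|\ge c\delta\ge4|e^+|$ for large $a$. So the bracket lies there between $|U|^2/4$ and $2|U|^2$. In particular $\mathcal J\ge aA-o(a)$.

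*Step 2: a nearly optimal law.* Under $\mathbb P$, $\sup_t|X_t|$ has Gaussian tails, so Girsanov's theorem provides a law with $v=-aU$. Under this law, Itô's formula, ellipticity and Young's inequality give

$$
\frac d{dt}\mathbb E^*|U|^2\le-ca\,\mathbb E^*|U|^2+C\big(1+|(w^+)'|^2/a\big),
$$

$$
\frac d{dt}\mathbb E^*|U|^4\le-ca\,\mathbb E^*|U|^4+Ca\omega_a^2\,\mathbb E^*|U|^2 .
$$

Also $|U_0|\le\omega_a$. Hence $U$ is small, $\mathcal J=O(a)$, and $a\,\mathbb E^*\int|U|^4dt\le C\omega_a^2=o(\delta^2)$. Thus $U\mathbf 1_{\{\theta<1\}}$ is negligible, and (10) gives $\mathcal J=aA+o(a)$.

*Step 3: conclusion.* The minimizing laws therefore have cost $O(a)$, and Step 1 applies to them. This proves

$$
-\log\mathbb E\exp(-a^2\|Z\|^2/2)\sim aA .
$$

De Bruijn's Tauberian theorem [4, Theorem 4.12.9] states that, for a random variable $\xi\ge0$, the relation $-\log\mathbb Ee^{-t\xi}\sim k\sqrt t$ as $t\to\infty$ is equivalent to $-\log\mathbb P(\xi\le u)\sim k^2/(4u)$ as $u\to0$. Here $\xi=\|Z\|^2$ and $k=\sqrt2A$. $\square$

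**Proof of Lemma 3.2.** From now on $a=A/h^2$. Besides $\mathbb P^0$ we shall need the law

$$
d\mathbb P^1=\frac Q{\mathbb EQ}\,d\mathbb P,\qquad Q=\tfrac12\big(h^2-\|Z\|^2\big)_+ .
$$

In this proof and the next, $\mathbb P^*$ stands for either $\mathbb P^0$ or $\mathbb P^1$.

For every $s<1$, both densities are bounded by $1/((1-s^2)\phi_x(sh))$. Lemma 3.1 gives $\operatorname{Ent}(\mathbb P^*)\le aA/2+o(a)$. Moreover $a^2\|Z\|^2/2\le aA/2$ on the ball. So $\mathcal J\le aA+o(a)$, and the two nonnegative terms following $aA$ in (10) are $o(a)$. Since $|\theta U|\le C\delta$, we conclude that

$$
v/a\approx-U,\qquad\text{and } U,\ Z,\ v/a\text{ are regular.} \tag{11}
$$

Let $N=X-\bar x$. We have $|\sigma(X)-\Sigma|\le o(1)+C(|Z|\wedge1)$, so (11) and (R1) give $\sigma(X)v/a\approx-\Sigma U$. By (7), the drift of $N$ satisfies

$$
\big(\sigma(X)v+b(X)-\bar x'\big)/a\approx-\Sigma(U+w^+-\bar x)=-\Sigma N .
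$$

Define $G$ by $dG=-a\Sigma G\,dt+\Sigma\,dW^*$ and $G_0=0$. Rule (R2) yields

$$
N\approx G,\qquad Z\approx m+G. \tag{12}
$$

Under $\mathbb P^*$ the process $G$ is centred and Gaussian. Its covariance matrix $C_t$ solves $C_t'=-a(\Sigma C_t+C_t\Sigma)+\Sigma^2$, whence

$$
|aC_t-\Sigma_t/2|\le C(e^{-cat}+a^{-1/2}).
$$

The covariance of $G_s$ and $G_t$ is bounded by $Ca^{-1}e^{-ca|t-s|}$. Therefore, for continuous $\Psi$ and deterministic $k\in\mathscr F$,

$$
a\,\mathbb E^*\langle G,\Psi G\rangle\to\frac12\int_0^1\operatorname{tr}(\Psi_t\sigma_t)\,dt,\qquad\mathbb E^*\langle k,G\rangle^2\le\frac{C\|k\|^2}{a^2},\qquad a\|\Pi G\|_*^2\le C\varepsilon. \tag{13}
$$

The first assertion of the lemma follows from (9), (12) and (13). The second follows from (8), (12) and (13) when $L$ has finite rank, and then in general by approximation. The third follows from the regularity of $Z$. $\square$

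**Proof of Lemma 3.3.** The approximation (12) controls $\mathbb E^0\langle p,Z\rangle$ only up to $o(a^{-1/2})$. We need precision $o(a^{-1})$.

*Step 1: a bounded tangent process.* Let $\kappa$ be adapted and absolutely continuous, with $\kappa_0=0$, $|\kappa|\le C$ and $\mathbb E\|\kappa'\|^2<\infty$. On the open unit ball of $\mathbb R^d$ put

$$
\Theta(u)=\frac{(|u|^2-1/4)_+^3}{1-|u|^2},\qquad g=\nabla\Theta .
$$

Then $g(u)\cdot u\ge0$ and $|\nabla^2\Theta(u)|\le C(1+|g(u)|^2)\mathbf 1_{\{|u|>1/2\}}$. Define $V$ and $J=\kappa+V$ by

$$
dV=-\mu\big(V+g(V)\big)dt+\partial_J\sigma(X)\,dW,\qquad V_0=0. \tag{14}
$$

For large $a$, up to the exit time from the unit ball,

$$
d\Theta(V)\le\Big(-\frac\mu2|g(V)|^2+C\,\mathbf 1_{\{|V|>1/2\}}\Big)dt+g(V)\cdot\partial_J\sigma(X)\,dW. \tag{15}
$$

Localizing and taking expectations under $\mathbb P$ shows that $V$ never reaches the unit sphere and that $\mathbb E\|g(V)\|^2<\infty$. In particular $J$ is bounded.

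Under $\mathbb P^*$ we substitute $dW=v\,dt+dW^*$. Itô's formula for $|V|^2$ gives $\mu\|V\|_*^2\le C\|V\|_*\|v\|_*+C$, so $V$ is small. Then $\mathbf 1_{\{|V|>1/2\}}$ is small too. By (15), (11) and (R1),

$$
\mu^2\|g(V)\|_*^2\le C\,\mathbb E^*\int_0^1(|v|^2+\mu)\mathbf 1_{\{|V|>1/2\}}\,dt=o(a).
$$

Thus $g(V)$ is negligible.

*Step 2: integration by parts.* The process $J$ starts from zero and solves

$$
dJ=\partial_Jb(X)\,dt+\partial_J\sigma(X)\,dW+\sigma(X)\eta\,dt,
$$

where

$$
\eta=\sigma(X)^{-1}\big(\kappa'-\mu V-\mu g(V)-\partial_Jb(X)\big)
$$

is adapted and square integrable. This is the linearized equation of $X$, so $J_t$ is the Malliavin derivative $\langle DX_t,\eta\rangle$.

We use the duality $\mathbb E\langle DF,\eta\rangle=\mathbb E[F\int\eta\cdot dW]$, valid for $F\in\mathbb D^{1,2}$ and adapted square integrable $\eta$ (see [6] and [19, Sections 1.3 and 2.2]). Take $F=Q$. The chain rule gives

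$$
\langle DQ,\eta\rangle=-\mathbf 1_{\{\|Z\|\le h\}}\langle Z,J\rangle .
$$

The event $\{\|Z\|=h\}$ causes no difficulty, since $D\|Z\|^2$ vanishes almost surely on it. As $\mathbb P^1$ has a bounded density, $\mathbb E^1\int\eta\cdot dW^*=0$. Hence

$$
\mathbb E^0\langle Z,J\rangle=-q_h\,\mathbb E^1\langle\eta,v\rangle,\qquad q_h=\frac{\mathbb EQ}{\phi_x(h)}, \tag{16}
$$

where $v$ is the drift associated with $\mathbb P^1$.

*Step 3: the bound $q_h\le Ca^{-2}$.* Choose $C_0$ such that $\|N\|^2\le C_0/a$ on $\{\|Z\|\le h\}$, and take

$$
\kappa=\Pi\big(N\,\mathbf 1_{\{\int_0^\cdot|N_s|^2ds\le C_0/a\}}\big).
$$

This process is bounded, by the Cauchy–Schwarz inequality. Under $\mathbb P^*$ it equals $\Pi N$ and is small. So $J$ is bounded and small, and (R1) and (R2), applied to (14), show that $V$ is negligible. Consequently

$$
\eta/a\approx\varepsilon\,\sigma(X)^{-1}(G-\Pi G).
$$

By (11), (12) and (R1), we also have $\sigma(X)^{-1}v/a\approx-\sigma_t^{-1}(G+\bar x-w^+)$. The function $\bar x-w^+$ is deterministic and $G$ is centred. Thus (13) gives

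$$
-a^{-1}\,\mathbb E^1\langle\eta,v\rangle\ge\varepsilon\big(d/2-C\sqrt\varepsilon\big)-o(1).
$$

The left side of (16) is $O(1/a)$, because $Z$ and $J$ are small. Using one sufficiently small value of $\varepsilon$, we obtain $q_h\le Ca^{-2}$. The quantity $q_h$ does not involve $\varepsilon$, which is again arbitrary in what follows.

*Step 4: the direction $p$.* Now take $\kappa=\Pi p$, and put

$$
\Gamma_t=(\partial_{p_t}\sigma)(t,x_t)\,\sigma_t^{-1},\qquad E=(I-\Pi)(X-x_0)=Z-\Pi Z+\ell .
$$

By (4) and (H1), both $p$ and $\Gamma$ satisfy (5). Hence $p-\Pi p$ and $\Gamma-\Pi\Gamma$ are bounded and small. The process $E$ is regular, $\|E\|_*^2\le C/\mu$, and $dE=-\mu E\,dt+dX$.

The difference $R=V-(\Pi\Gamma)E$ starts from zero and satisfies

$$
dR=-\mu\big[R+g(V)+(\Gamma-\Pi\Gamma)E\big]dt-(\Pi\Gamma)b(X)\,dt+\beta\,(v\,dt+dW^*),
$$

with $\beta=\partial_J\sigma(X)-(\Pi\Gamma)\sigma(X)$. The matrix $\beta$ is bounded. It is also small, since

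$$
|\beta|\le C\big(|p-\Pi p|+|V|+|Z|+|\Gamma-\Pi\Gamma|\big).
$$

By (R1), $\beta v/a$ and $(\Gamma-\Pi\Gamma)E$ are negligible. Rule (R2) then gives

$$
V\approx\Gamma E=\Gamma(Z-\Pi Z+\ell). \tag{17}
$$

It follows that

$$
\|\eta\|_*^2\le C\mu^2\big(\|p-\Pi p\|^2+\|E\|_*^2\big)+o(a)\le C\varepsilon a+o(a).
$$

Since $\|v\|_*^2\le Ca$, identity (16) and Step 3 yield

$$
a\,|\mathbb E^0\langle Z,J\rangle|\le C\sqrt\varepsilon+o(1). \tag{18}
$$

*Step 5: conclusion.* By (4), (6) and dominated convergence, $p-\Pi p\approx p_0e^{-\mu t}+P\ell$. Since $p=J+(p-\Pi p)-V$, relation (17) gives

$$
p\approx J+p_0e^{-\mu t}+(P-\Gamma)\ell-\Gamma Z+\Gamma\,\Pi Z .
$$

Take the inner product with $Z$ and apply $a\,\mathbb E^0$. The first term is bounded by (18). The last is at most $C\sqrt\varepsilon+o(1)$ in absolute value, by (8), (12) and (13).

The second and third terms are deterministic and small, so (12) allows us to replace $Z$ by $m$ against them. The second then contributes at most $Ca\|m\|_\infty/\mu=o(1)$. The third is evaluated by (9), and the fourth by Lemma 3.2.

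Letting $a\to\infty$ and then $\varepsilon\to0$, we obtain

$$
a\,\mathbb E^0\langle p,Z\rangle\to-\frac\rho2\int_0^1\operatorname{tr}\big((P_t-\Gamma_t)\sigma_t\big)dt-\frac{2+\rho}4\int_0^1\operatorname{tr}(\Gamma_t\sigma_t)\,dt .
$$

Since $\operatorname{tr}(\Gamma_t\sigma_t)=p_t\cdot\nabla\operatorname{tr}\sigma(t,x_t)$, this is the stated limit. $\square$

### 3.3 Quadratic error and asymptotic normality

With all functions evaluated at $(x,y)$, put

$$
B_K=\mathscr B[\lambda(\cdot,y)](x),\qquad B_H=\frac{f''+\lambda f'}{2S}\int t^2H'(t)\,dt,\qquad\sigma_\lambda^2=\frac\lambda S\int H'(t)^2dt .
$$

**Theorem 3.2.** Assume (H1)–(H5), $h_K\to0$, $h_H\to0$ and $nh_H\phi_x(h_K)\to\infty$. Then

$$
\mathbb E\big(\widehat\lambda-\lambda\big)^2=\big(B_Kh_K^2+B_Hh_H^2\big)^2+\frac{\sigma_\lambda^2}{nh_H\phi_x(h_K)}+o\Big(h_K^4+h_H^4+\frac1{nh_H\phi_x(h_K)}\Big).
$$

Moreover, there are deterministic numbers $B_n=B_Kh_K^2+B_Hh_H^2+o(h_K^2+h_H^2)$ such that

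$$
\sqrt{nh_H\phi_x(h_K)}\,\big(\widehat\lambda-\lambda-B_n\big)\xrightarrow{\mathscr D}\mathscr N(0,\sigma_\lambda^2),
$$

with convergence of the first two moments.

**Proof.** Write $\phi=\phi_x(h_K)$ and $s_n^2=1/(nh_H\phi)$. The ratio in (2) is $\widehat f_N/\widehat S_N$, where

$$
\widehat f_N=\frac{\sum_iK_iH_i'}{nh_H\,\mathbb EK_1},\qquad\widehat S_N=\frac{\sum_iK_i(1-H_i)}{n\,\mathbb EK_1}.
$$

Given $X_1$, the variables $H_1'/h_H$ and $1-H_1$ have means $\int H'(t)f(X_1,y-h_Ht)\,dt$ and $\int H'(t)S(X_1,y-h_Ht)\,dt$. Let $m_2=\int t^2H'(t)dt$. Taylor's formula in $y$ and Theorem 3.1 give, up to $o(h_K^2+h_H^2)$,

$$
\mathbb E\widehat f_N=f+h_K^2\,\mathscr Bf+\tfrac12m_2h_H^2f'',\qquad\mathbb E\widehat S_N=S+h_K^2\,\mathscr BS-\tfrac12m_2h_H^2f' .
$$

By Remark 3.2, $(\mathscr Bf-\lambda\mathscr BS)/S=B_K$. So $B_n=\mathbb E\widehat f_N/\mathbb E\widehat S_N-\lambda$ has the announced form.

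Let $\Omega_n=\widehat f_N-(\lambda+B_n)\widehat S_N$. This is a sum of $n$ independent centred variables, each bounded by $Cs_n^2$. Lemma 3.1 gives $\phi_x(sh_K)/\phi\to0$ for $s<1$, so $\mathbb EK_1^j\sim K(1)^j\phi$ for $j=1,2$. Hence

$$
\operatorname{Var}\Omega_n\sim s_n^2\,f\int H'(t)^2dt,\qquad\mathbb E\,\Omega_n^4=O(s_n^4),
$$

and $\Omega_n/s_n$ is asymptotically normal by Lindeberg's theorem.

By Bernstein's inequality, for each $u>0$ the probability of $\{|\widehat S_N-S|>u\}$ is exponentially small in $n\phi$, and hence is $o(s_n^4)$. On $\{\widehat S_N\ge S/2\}$ we have $|\widehat\lambda-\lambda-B_n|\le2|\Omega_n|/S$, and elsewhere this difference is bounded. With probability tending to one it equals $\Omega_n/\widehat S_N$.

So $(\widehat\lambda-\lambda-B_n)/s_n$ is bounded in $L^4$ and converges in law to $\mathscr N(0,\sigma_\lambda^2)$. Its first two moments converge, and expanding the square gives the quadratic error. $\square$

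**Corollary 3.1.** Assume (H1)–(H5).

(i) For all deterministic bandwidths with $h_K\to0$ and $h_H^2\log n\to0$,

$$
\liminf_{n\to\infty}\,(\log n)^2\,\mathbb E(\widehat\lambda-\lambda)^2\ge(c_xB_K)^2 .
$$

If $B_K\ne0$, convergence to this bound requires $h_K^2\log n\to c_x$.

(ii) Let $\widehat h$ be the $\lceil(\log n)^4\rceil$-th smallest of the distances $\|X_i-x\|$, $i\le n/2$. Let $\widehat\lambda_h$ be the estimator (2) computed from the other observations, with $h_K=h$ and $h_H=1/\log n$. Then

$$
(\log n)^2\,\mathbb E\big(\widehat\lambda_{\widehat h}-\lambda\big)^2\to(c_xB_K)^2,\qquad(\log n)^2\,\mathbb E\big(2\widehat\lambda_{\widehat h}-\widehat\lambda_{\sqrt2\,\widehat h}-\lambda\big)^2\to0 .
$$

When $\rho=1$, as for almost every path,

$$
c_x=\frac9{32}\,T^2,\qquad c_xB_K=-\frac3{64}\,T\,\big(I_1(\lambda)+2I_2(\lambda)\big).
$$

**Proof.** (i) By passing to subsequences, we may suppose that $nh_H\phi_x(h_K)$ is either bounded or tends to infinity.

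In the first case, with probability bounded away from zero, no observation satisfies both $\|X_i-x\|\le h_K$ and $|Y_i-y|\le h_H$. On this event $\widehat\lambda=0$, so the quadratic error stays away from zero.

In the second case, Lemma 3.1 gives $h_K^2\log n\ge c_x-o(1)$, and in particular $h_H=o(h_K)$. Theorem 3.2 shows that the error is at least $(B_K^2-o(1))h_K^4$. Both assertions follow.

(ii) Let $n'=\lfloor n/2\rfloor$ and $j_n=\lceil(\log n)^4\rceil$. Let $h_-$ and $h_+$ be the smallest radii at which $n'\phi_x$ is at least $j_n/2$ and $2j_n$ respectively. Lemma 3.1 gives $h_\pm^2\log n\to c_x$. By Chernoff's bound, $\widehat h\in[h_-,h_+]$ outside an event of probability at most $2e^{-cj_n}$. This event can be ignored, since the estimators are bounded.

Theorem 3.2 holds along every sequence of bandwidths in $[h_-,\sqrt2h_+]$, hence uniformly on this interval, with a variance $O((\log n)^{-3})$. Condition on $\widehat h$, which is independent of the second half of the sample. For $u=1$ and $u=\sqrt2$ we get

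$$
(\log n)\big(\widehat\lambda_{u\widehat h}-\lambda\big)\to u^2c_xB_K\quad\text{in }L^2 .
$$

Both limits follow. $\square$

## 4 Remarks and commentary

1. *Two examples.* Take $d=1$, a volatility $\sigma(x_t)$ not depending on time, and a Cox model $\lambda(x,y)=\lambda_0(y)\exp\int\beta_tx_t\,dt$ with $\beta\in C^1$. At almost every path,
$$
B_K=-\frac{\lambda(x,y)}3\,\frac{\int_0^1\beta_t\,\sigma'(x_t)\,dt}{\int_0^1\sigma(x_t)\,dt}.
$$
The neighbours of $x$ are displaced towards low volatility, where it is easier to stay close to $x$. This constant is never zero if $\beta>0$ and $\sigma'>0$.

   For Brownian motion and $\lambda(x,y)=\lambda_0(y)\exp\|x\|^2$, we find $B_K=\lambda$ at smooth curves and $B_K=-\lambda/3$ at almost every path. A computation at smooth centres thus gives the wrong sign at the curves that are actually observed.

2. *The first order theory.* Hypothesis (H1) of [3], in the integrated form used in Section 4 of that paper, implies by Fatou's lemma that $\liminf_{h\to0}\phi_x(sh)/\phi_x(h)>0$ for some $s<1$. By Lemma 3.1, it fails in the $L^2$ norm at almost every path of the diffusions considered here. Theorem 3.1 shows that, for functionals in $\mathscr C(x)$, any first order bias constant in the sense of [11] is zero there. The Lipschitz bound on the bias leads to a quadratic error $O(1/\log n)$, whereas Corollary 3.1 gives $O((\log n)^{-2})$.

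3. *Bandwidth choice.* The rule in Corollary 3.1(ii) requires no knowledge of $b$ or $\sigma$. Extrapolation over bandwidths is classical, and was brought to functional data in [5]. Theorem 3.1 identifies the power of $h$ that has to be eliminated for a diffusion.

4. *Scope.* The results are pointwise, for a fixed hazard, and make no minimax claim. The drift $b$ enters none of the constants. When $B_K=0$, as for the Cox model above with constant volatility, we prove only that the bias due to smoothing in $x$ is $o(h_K^2)$. Other norms and degenerate diffusions are not covered.
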